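# A short convergence proof for the residual vector method for fixed point and split inclusion problems in $p$-uniformly convex and uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cholamjiak, Suantai and Sunthrayuth (2019) proved strong convergence of a self-adaptive iteration for finding a solution of a split inclusion problem that is also a fixed point of a Bregman relatively nonexpansive mapping. Their theorem is set in $p$-uniformly convex and uniformly smooth Banach spaces. It assumes that a common solution exists, that the residual vectors converge, and that the stepsizes and weights obey certain control conditions. We give a short proof of the full theorem. Two applications of the three-point identity yield one inequality, and one weak compactness argument turns this inequality into strong convergence. The proof needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences. It also allows one of the conditions on the weights to be relaxed.

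**Keywords** Split inclusion problem · Bregman distance · Relatively nonexpansive mapping · Halpern iteration · Strong convergence

**Mathematics Subject Classification** 47H05 · 47H09 · 47H10 · 47J25

## 1 Introduction

Consider real Banach spaces $E_1,E_2$, maximal monotone operators $B_i:E_i\multimap E_i^*$ $(i=1,2)$ and a bounded linear operator $A:E_1\to E_2$. The *split inclusion problem* (SIP) asks for a point of the set

$$\Gamma:=\{z\in E_1:\ 0\in B_1z\ \text{ and }\ 0\in B_2(Az)\}.\tag{1.1}$$

It was posed by Moudafi (2011) in Hilbert spaces and by Takahashi and Takahashi (2016) in Banach spaces. Two instances are well known.

- For subdifferentials $B_1=\partial f$ and $B_2=\partial g$, one seeks a minimizer of $f$ whose image under $A$ minimizes $g$.
- For the normal cones of closed convex sets $C_1$ and $C_2$, one seeks $z\in C_1$ with $Az\in C_2$. This is the split feasibility problem of Censor and Elfving (1994).

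The basic convergence result in Hilbert spaces is due to Byrne et al. (2012).

**Theorem 1.1** *Suppose that $E_1,E_2$ are Hilbert spaces, $\Gamma\ne\emptyset$, $\mu>0$ and $0<\lambda\|A\|^2<2$. Put $R_i=(I+\mu B_i)^{-1}$. Then every sequence satisfying $x_{n+1}=R_1(x_n-\lambda A^*(I-R_2)Ax_n)$ converges weakly to a point of $\Gamma$.*

Strong convergence can be obtained by averaging with an anchor point, as in Halpern (1967). For relatively nonexpansive mappings this was done by Nilsrakoo and Saejung (2011), whose theorem reads as follows for mappings defined on the whole space.

**Theorem 1.2** *Let $E$ be uniformly convex and uniformly smooth, with normalized duality mapping $J$. Let $T:E\to E$ be relatively nonexpansive and let $u\in E$. Suppose that $\alpha_n,\beta_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. Then every sequence satisfying*

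$$Jx_{n+1}=\alpha_nJu+(1-\alpha_n)\big(\beta_nJx_n+(1-\beta_n)JTx_n\big)$$

*converges strongly to the generalized projection of $u$ onto the fixed point set $F(T)$.*

Cholamjiak et al. (2019, Theorem 3.3) combined the two kinds of step. Their method, recalled below as Algorithm 3.1, has variable anchors $\epsilon_n$, called residual vectors, and stepsizes that do not involve $\|A\|$.

**Theorem 1.3** *Let $E_1,E_2$ be $p$-uniformly convex and uniformly smooth, let $T:E_1\to E_1$ be Bregman relatively nonexpansive with $F(T)\cap\Gamma\ne\emptyset$, and let $\epsilon_n\to u$. If the weights in Algorithm 3.1 satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf\beta_n\gamma_n>0$, then its iterates converge strongly to the generalized projection of $u$ onto $F(T)\cap\Gamma$.*

The original proof has five components:

1. an induction showing that the iterates are bounded;
2. a subgradient inequality that linearizes the anchor term;
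3. a uniform convexity inequality in the dual space that controls $x_n-Tx_n$;
4. the variational characterization of the generalized projection;
5. two cases, one treated by a lemma on recursive inequalities and the other by the lemma of Maingé (2008).

The closest general argument we know is that of Aoyama et al. (2012), for $p=2$. Their proof of Theorem 1.2 has the same five components. The lemmas of Saejung and Yotkaew (2012) and He and Yang (2013) package the fifth as a test along subsequences, but do not replace the other four. Barros et al. (2026, Lemma 3.1) use a related device in $\mathbb R^n$.

In this paper we prove Theorem 1.3 without any of the five. The main point is to compute the averaging step exactly and to keep the resulting term $-\alpha_nD_p(\epsilon_n,u_{n+1})$, which measures the distance from the anchor to the new iterate. If the desired contraction estimate failed infinitely often, this term would bound the iterates at those indices. It would also force a weak cluster point, which is a solution, to be closer to $u$ than the projection of $u$ is. The same argument shows that $\inf\beta_n\gamma_n>0$ can be relaxed to $\alpha_n/(\beta_n\gamma_n)\to0$.

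The individual tools are known. The three-point identity is that of Chen and Teboulle (1993), and its combination with Young's inequality is familiar from mirror descent (Beck and Teboulle 2003). Its averaged form is the bias–variance identity for Bregman distances (see Banerjee et al. 2005). The idea of examining only indices at which descent fails comes from Maingé (2008) and the subsequence lemmas cited above. Our contribution is the way these tools are combined.

## 2 Preliminaries

Throughout, $1<q\le2\le p$ and $\frac1p+\frac1q=1$. In this section $E$ is a real $p$-uniformly convex and uniformly smooth Banach space. Strong and weak convergence are written $\to$ and $\rightharpoonup$.

The *generalized duality mapping* $J=J_p^E:E\to E^*$ is determined by

$$\langle Jx,x\rangle=\|x\|^p,\qquad \|Jx\|=\|x\|^{p-1}.$$

We use the following textbook facts (see Cioranescu 1990): $E$ is reflexive, $J$ is a bijection with inverse $J_q^{E^*}$, and $J$ is uniformly norm-to-norm continuous on bounded sets.

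The dual $E^*$ is $q$-uniformly smooth. Its *smoothness coefficient* (Xu 1991) is a constant $\kappa_q>0$ such that

$$\|f-g\|^q\le\|f\|^q-q\langle g,J^{-1}f\rangle+\kappa_q\|g\|^q,\qquad f,g\in E^*.\tag{2.1}$$

This inequality defines the constant that appears in the stepsize rule.

The *Bregman distance* is

$$D_p(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p .$$

Expanding both sides verifies the *three-point identity*

$$D_p(x,z)=D_p(y,z)+D_p(x,y)+\langle Jx-Jy,y-z\rangle.\tag{2.2}$$

The second estimate in the next lemma is well known (see Schöpfer et al. 2008).

**Lemma 2.1** *Put $\tau=\kappa_q^{1-p}/p$. For all $x,y\in E$ and $g\in E^*$,*

$$\langle g,x-y\rangle\le D_p(x,y)+\tfrac{\kappa_q}{q}\|g\|^q,\tag{2.3}$$

$$\tau\|x-y\|^p\le D_p(x,y).\tag{2.4}$$

*Proof* Young's inequality and (2.1) give

$$\langle Jx-g,y\rangle\le\tfrac1q\|Jx-g\|^q+\tfrac1p\|y\|^p\le\tfrac1q\|x\|^p-\langle g,x\rangle+\tfrac{\kappa_q}q\|g\|^q+\tfrac1p\|y\|^p,$$

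which rearranges to (2.3). For $g=\kappa_q^{1-p}J(x-y)$, both $\langle g,x-y\rangle$ and $\kappa_q\|g\|^q$ equal $\kappa_q^{1-p}\|x-y\|^p$. This gives (2.4). □

For a nonempty closed convex set $C\subset E$, the *generalized projection* $\Pi_Cu$ is the unique minimizer of $D_p(u,\cdot)$ over $C$. It exists because $E$ is reflexive and this function is continuous, coercive and strictly convex.

A mapping $T:E\to E$ with $F(T)\ne\emptyset$ is *Bregman relatively nonexpansive* if

- (R1) $y_n\rightharpoonup w$ and $y_n-Ty_n\to0$ imply $w\in F(T)$;
- (R2) $D_p(Tx,z)\le D_p(x,z)$ for all $x\in E$ and $z\in F(T)$.

The set $F(T)$ is then closed and convex (cf. Matsushita and Takahashi 2005). Indeed,

$$F(T)=\{z:\ D_p(Tx,z)\le D_p(x,z)\text{ for all }x\in E\},\tag{2.5}$$

by (R2) and the choice $x=z$, and $D_p(Tx,z)-D_p(x,z)$ is continuous and affine in $z$.

If $B:E\multimap E^*$ is maximal monotone, then

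$$B^{-1}(0)=\{z:\ \langle f,y-z\rangle\ge0\text{ whenever }f\in By\},$$

so this set is also closed and convex. Letting $n\to\infty$ in $\langle f-f_n,y-y_n\rangle\ge0$ gives the standard implication

$$f_n\in By_n,\quad f_n\to0,\quad y_n\rightharpoonup w\quad\Longrightarrow\quad 0\in Bw.\tag{2.6}$$

For $\mu>0$, the *resolvent* $R_\mu^B$ and the *metric resolvent* $Q_\mu^B$ are the single-valued mappings on $E$ determined by

$$Jx-J(R^B_\mu x)\in\mu B(R_\mu^Bx),\qquad J(x-Q_\mu^Bx)\in\mu B(Q_\mu^Bx)\tag{2.7}$$

(see Kohsaka and Takahashi 2005; Kuo and Sahu 2013). Defining the metric resolvent as $(I+\mu J^{-1}B)^{-1}$ only replaces $\mu$ by $\mu^{p-1}$ in the second inclusion, so our results cover that convention too.

## 3 Algorithm and strong convergence theorem

We work under the hypotheses of Cholamjiak et al. (2019):

- $E_1,E_2$ are real $p$-uniformly convex and uniformly smooth Banach spaces, $J_i:=J_p^{E_i}$, and $\kappa_q$ is the constant in (2.1) for $E_1^*$;
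- $B_i:E_i\multimap E_i^*$ are maximal monotone, and $R:=R_{\mu_1}^{B_1}$, $Q:=Q_{\mu_2}^{B_2}$ with $\mu_1,\mu_2>0$;
- $A:E_1\to E_2$ is bounded and linear, with adjoint $A^*$;
- $T:E_1\to E_1$ is Bregman relatively nonexpansive, and $\Omega:=F(T)\cap\Gamma\ne\emptyset$;
- the residual vectors $\epsilon_n\in E_1$ converge strongly to $u$.

By Sect. 2 the set $\Omega$ is closed and convex, so $\Pi_\Omega u$ is defined.

**Algorithm 3.1** (Cholamjiak et al. 2019) *Take $u_1\in E_1$ and weights $\alpha_n,\beta_n,\gamma_n\in(0,1)$ with $\alpha_n+\beta_n+\gamma_n=1$. For $n\ge1$ put $r_n=(I-Q)Au_n$, $g_n=A^*J_2r_n$ and*

$$\begin{cases}x_n=R\,J_1^{-1}(J_1u_n-\lambda_ng_n),\\ u_{n+1}=J_1^{-1}(\alpha_nJ_1\epsilon_n+\beta_nJ_1x_n+\gamma_nJ_1Tx_n).\end{cases}\tag{3.1}$$

*The stepsizes $\lambda_n\ge0$ form a bounded sequence and satisfy, for some fixed $\delta>0$,*

$$\delta\le\lambda_n\le\left(\frac{q\|r_n\|^p}{\kappa_q\|g_n\|^q}-\delta\right)^{\frac1{q-1}}\qquad\text{whenever }r_n\ne0.\tag{3.2}$$

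By (2.7), the iterates satisfy

$$J_1u_n-J_1x_n-\lambda_ng_n\in\mu_1B_1x_n,\qquad J_2r_n\in\mu_2B_2(Au_n-r_n).\tag{3.3}$$

For $z\in\Gamma$, the monotonicity of $B_1$ and $B_2$ therefore gives

$$\langle J_1u_n-J_1x_n,x_n-z\rangle\ge\lambda_n\langle g_n,x_n-z\rangle,\qquad \langle g_n,u_n-z\rangle\ge\|r_n\|^p.\tag{3.4}$$

In particular $g_n\neq0$ when $r_n\ne0$, so the quotient in (3.2) is defined.

**Lemma 3.2** *There is $c>0$ such that, for all $z\in\Omega$ and $n\ge1$, we have $D_p(x_n,z)\le D_p(u_n,z)$ and*

$$D_p(u_{n+1},z)\le(1-\alpha_n)D_p(u_n,z)+\alpha_n\big[D_p(\epsilon_n,z)-D_p(\epsilon_n,u_{n+1})\big]-\beta_n\gamma_nd_n,\tag{3.5}$$

*where*

$$d_n:=c\big(D_p(u_n,x_n)+\lambda_n\|r_n\|^p\big)+D_p(x_n,u_{n+1})+D_p(Tx_n,u_{n+1}).$$

*Proof* Write $s_n=D_p(u_n,x_n)+\lambda_n\|r_n\|^p$. Since $\{\lambda_n\}$ is bounded, there is $\theta\in(0,1)$ with $\lambda_n^{q-1}\le\theta^q(\lambda_n^{q-1}+\delta)$ for all $n$. Put $c=1-\theta$. By (3.2),

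$$\frac{\kappa_q}q\Big\|\frac{\lambda_ng_n}\theta\Big\|^q\le\lambda_n\,\frac{\kappa_q}q(\lambda_n^{q-1}+\delta)\|g_n\|^q\le\lambda_n\|r_n\|^p,$$

where all terms vanish if $r_n=0$. Hence (2.3) with $g=\lambda_ng_n/\theta$ yields $\lambda_n\langle g_n,u_n-x_n\rangle\le\theta s_n$. From (2.2) and (3.4) we now obtain

$$\begin{aligned}D_p(u_n,z)-D_p(x_n,z)&\ge D_p(u_n,x_n)+\lambda_n\langle g_n,u_n-z\rangle-\lambda_n\langle g_n,u_n-x_n\rangle\\&\ge s_n-\theta s_n=cs_n.\end{aligned}\tag{3.6}$$

This proves the first assertion.

Next apply (2.2) with $y=u_{n+1}$ and $x=\epsilon_n,\ x_n,\ Tx_n$, and add the three identities with weights $\alpha_n,\beta_n,\gamma_n$. The pairings cancel by (3.1). Thus

$$\begin{aligned}&D_p(u_{n+1},z)+\alpha_nD_p(\epsilon_n,u_{n+1})+\beta_nD_p(x_n,u_{n+1})+\gamma_nD_p(Tx_n,u_{n+1})\\&\qquad=\alpha_nD_p(\epsilon_n,z)+\beta_nD_p(x_n,z)+\gamma_nD_p(Tx_n,z)\\&\qquad\le\alpha_nD_p(\epsilon_n,z)+(1-\alpha_n)\big(D_p(u_n,z)-cs_n\big),\end{aligned}$$

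by (R2) and (3.6). Each of $\beta_n$, $\gamma_n$ and $1-\alpha_n$ is at least $\beta_n\gamma_n$, so (3.5) follows. □

**Theorem 3.3** *Under the hypotheses of this section, let the weights in Algorithm 3.1 satisfy*

- (C1) $\alpha_n\to0$ *and* $\sum_{n=1}^\infty\alpha_n=\infty$;
- (C2) $\beta_n\gamma_n\ge k$ *for all $n$ and some $k>0$.*

*Then $u_n\to\Pi_\Omega u$ and $x_n\to\Pi_\Omega u$. The conclusion remains true if* (C2) *is replaced by*

- (C2′) $\alpha_n/(\beta_n\gamma_n)\to0$.

*Proof* Conditions (C1) and (C2) imply (C2′), so we assume (C1) and (C2′). Put $z=\Pi_\Omega u$ and $a_n=D_p(u_n,z)$, and fix $\eta>0$. We claim that

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\eta\qquad\text{for all sufficiently large }n.\tag{3.7}$$

Suppose that the inequality fails for all $n$ in an infinite set $M$. Comparing with (3.5) and dividing by $\alpha_n$, we get

$$D_p(\epsilon_n,u_{n+1})+\frac{\beta_n\gamma_n}{\alpha_n}\,d_n<D_p(\epsilon_n,z)-\eta,\qquad n\in M.\tag{3.8}$$

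Until the claim is proved, all limits are taken along $M$. The right side of (3.8) tends to $D_p(u,z)-\eta$, so both nonnegative terms on the left are bounded. Hence $\{u_{n+1}\}_{n\in M}$ is bounded by (2.4), and $d_n\to0$ by (C2′). After shrinking $M$, we may assume that $u_{n+1}\rightharpoonup w$.

Since $d_n\to0$ and $\lambda_n\|r_n\|^p\ge\delta\|r_n\|^p$, (2.4) shows that

$$r_n\to0,\qquad u_n-x_n\to0,\qquad x_n-u_{n+1}\to0,\qquad Tx_n-u_{n+1}\to0.$$

Thus $x_n\rightharpoonup w$ and $x_n-Tx_n\to0$, so $w\in F(T)$ by (R1). Moreover, $Au_n-r_n\rightharpoonup Aw$. The left sides of both inclusions in (3.3) tend to $0$ in norm, because $\|J_2r_n\|=\|r_n\|^{p-1}$, $\{\lambda_n\}$ is bounded, and $J_1$ is uniformly continuous on bounded sets. By (2.6), $0\in B_1w$ and $0\in B_2(Aw)$. Therefore $w\in\Omega$.

On the other hand, $J_1\epsilon_n\to J_1u$ and the norm is weakly lower semicontinuous, so (3.8) gives

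$$D_p(u,w)\le\liminf D_p(\epsilon_n,u_{n+1})\le D_p(u,z)-\eta.$$

This is impossible, since $z$ minimizes $D_p(u,\cdot)$ over $\Omega$. The claim is proved.

Now (3.7) says that $a_{n+1}-\eta\le(1-\alpha_n)(a_n-\eta)$ from some index $m$ on. Since $\sum\alpha_n=\infty$,

$$a_{n+1}-\eta\le(a_m-\eta)\prod_{j=m}^n(1-\alpha_j)\to0 .$$

As $\eta>0$ was arbitrary, $a_n\to0$. Lemma 3.2 gives $D_p(x_n,z)\le a_n$, so $u_n\to z$ and $x_n\to z$ by (2.4). □

In Hilbert spaces we may take $p=q=2$, $J_i=I$ and $\kappa_2=1$, and then $D_2(x,y)=\frac12\|x-y\|^2$. The theorem takes the following form.

**Corollary 3.4** *Under the hypotheses of this section, let $E_1,E_2$ be Hilbert spaces and $p=2$. Let $r_n=(I-Q)Au_n$ and*

$$x_n=R(u_n-\lambda_nA^*r_n),\qquad u_{n+1}=\alpha_n\epsilon_n+\beta_nx_n+\gamma_nTx_n,$$

*where the weights lie in $(0,1)$, sum to $1$ and satisfy* (C1) *and* (C2′). *Suppose that $\{\lambda_n\}\subset[0,\infty)$ is bounded and that, for some $\delta>0$,*

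$$\delta\le\lambda_n\le\frac{2\|r_n\|^2}{\|A^*r_n\|^2}-\delta\qquad\text{whenever }r_n\neq0.$$

*Then $\{u_n\}$ and $\{x_n\}$ converge strongly to the point of $\Omega$ nearest to $u$.*

**Remark 3.5** Given (C1), condition (C2′) is strictly weaker than (C2): take $\alpha_n=(n+3)^{-1}$, $\gamma_n=(n+3)^{-1/2}$ and $\beta_n=1-\alpha_n-\gamma_n$. For earlier work on relaxed control conditions in Halpern-type iterations, see Yu and Wang (2023).

## 4 Convergence theorem for a family of mappings

The proof of Theorem 3.3 does not require the same mapping at every step. Condition (b) below is a subsequence form of condition (Z) in Aoyama et al. (2012).

**Theorem 4.1** *Keep the hypotheses of Sect. 3 that do not involve $T$. Let mappings $T_n:E_1\to E_1$ and a set $F\subset E_1$ with $F\cap\Gamma\ne\emptyset$ satisfy:*

- (a) $D_p(T_nx,z)\le D_p(x,z)$ *for all $x\in E_1$, $z\in F$ and $n\ge1$;*
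- (b) *if $y_n\rightharpoonup w$ and $y_n-T_ny_n\to0$ along an infinite set of indices, then $w\in F$.*

*Run Algorithm 3.1 with $T_nx_n$ in place of $Tx_n$, and assume* (C1) *and* (C2′). *Then $\{u_n\}$ and $\{x_n\}$ converge strongly to $\Pi_{F\cap\Gamma}u$.*

*Proof* By (b), $F$ contains every common fixed point of the $T_n$. As in (2.5), it follows that $F$ is the set of all $z$ with $D_p(T_nx,z)\le D_p(x,z)$ for every $x$ and $n$. Hence $F$ is closed and convex. The proofs of Lemma 3.2 and Theorem 3.3 now apply with $\Omega=F\cap\Gamma$, using (a) in place of (R2) and (b) in place of (R1). □

**Example 4.2** Let the $T_n$ be Bregman relatively nonexpansive, and suppose that $F:=\bigcap_nF(T_n)$ meets $\Gamma$. Assume the AKTT-condition (after Aoyama et al. 2007):

$$\sum_{n=1}^\infty\sup_{x\in K}\|J_1T_{n+1}x-J_1T_nx\|<\infty\qquad\text{for every bounded }K\subset E_1.$$

By (2.2) with $z=x$ and (2.4), we have $2\tau\|x-y\|^{p-1}\le\|J_1x-J_1y\|$. Hence $T_n$ converges to a mapping $T$ uniformly on bounded sets. Suppose that $F(T)=F$ and that $T$ satisfies (R1). Any sequence as in (b) is bounded, so $y_n-Ty_n\to0$ along the same indices, and $w\in F$. Thus Theorem 4.1 contains Theorem 4.3 of Cholamjiak et al. (2019).
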